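# A Storage Threshold for Block Approximate Matrix Multiplication with Write-Once Output

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block sampling approximates the product of an $m\times n$ and an $n\times m$ matrix in two phases. It first selects $O(1/\epsilon^2)$ blocks of $q$ adjacent columns and rows, and then multiplies them. (Yang and Musco, 2023) made the first phase run in near-linear time, with error at most $\epsilon$ times the sum of the Frobenius norms of the block products. Only a short list passes between the phases. We ask how well an algorithm with this guarantee can do if it stores less.

We consider algorithms that have read-only input and write each output entry once. They keep $R$ bits from arbitrary preprocessing and have $S$ bits of scratch memory. For small $\epsilon$ with $\epsilon^{-2}\le n/q$, and for $S\ge\log^6(mn)$, the optimal number of memory accesses is, up to logarithmic factors,
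$$nm+m^2+\frac{m^2}{\sqrt S}\left(\frac{q}{\epsilon^2}+n\,2^{-\Theta(\epsilon^2(R+S))}\right).$$
When $R>S$, the lower bound also assumes $n\le m$ and $R\le m/\log^2(mn)$. Thus, below $1/\epsilon^2$ bits of storage, approximation is essentially as expensive as exact tiled multiplication. Above that point, the method of Yang and Musco attains the bound once its block size is adjusted to the available storage. In the same model we determine the trade-off for the weaker error bound $\epsilon\|\mathbf A\|_F\|\mathbf B\|_F$, which can be polynomially different.

**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, block sampling, lower bounds, preprocessing

## 1 Introduction

Importance sampling speeds up a matrix computation by finding a small part of the input that matters and ignoring the rest. To benefit, an algorithm has to remember where that part is, or find it again whenever it is needed. We quantify this choice for matrix multiplication, where the output is large and the same sample is used many times.

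### 1.1 Block Approximate Matrix Multiplication

Let $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times m}$, and write $c=1/\epsilon^2$. Drineas, Kannan, and Mahoney [9] sample $O(c)$ columns of $\mathbf A$ and the matching rows of $\mathbf B$. With constant probability, the resulting estimate $\mathbf Z$ satisfies the *Frobenius guarantee*
$$\|\mathbf{AB}-\mathbf Z\|_F\le\epsilon\|\mathbf A\|_F\|\mathbf B\|_F.\tag{1}$$
Wu [15] divides $\{1,\dots,n\}$ into blocks, which we take to be intervals $\Theta_1,\dots,\Theta_\ell$ of length $q=n/\ell$. Sampling $O(c)$ blocks in proportion to the norms of their products gives the *block guarantee*
$$\|\mathbf{AB}-\mathbf Z\|_F\le\epsilon W,\qquad W=\sum_{i=1}^{\ell}\|\mathbf A^{(\Theta_i)}\mathbf B_{(\Theta_i)}\|_F.\tag{2}$$
This implies (1), since $W\le\|\mathbf A\|_F\|\mathbf B\|_F$.

#### 1.1.1 The Hutch AMM Method

Yang and Musco [16] estimate Wu's probabilities with Hutchinson's trace estimator. Their Hutch AMM method achieves (2) in time $O(nm\log n+cqm^2)$. The first term pays for a list of sampled blocks and weights, which occupies $O(c\log n)$ bits. The second pays for multiplying the listed blocks. Their analysis leaves open whether another algorithm could be equally fast while remembering much less.

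### 1.2 Our Contributions

We answer this question in the standard model for time-space trade-offs, extended by a preprocessing phase.

#### 1.2.1 The Model

An *$(R,S)$-algorithm* is a randomized algorithm with two phases.

1. The *planning phase* may use any amount of memory and computation. It leaves a string of $R$ bits, the *plan*.
2. The *multiplication phase* consults the plan for free and has $S$ bits of scratch memory, which hold all of its state. Each step reads an entry of $\mathbf A$ or $\mathbf B$, or writes an entry of $\mathbf Z$. Every entry of $\mathbf Z$ is written exactly once and cannot be read back. The order may depend on the input.

The *cost* is the worst-case number of input reads, over both phases, plus the number of writes. The guarantee must hold with probability $2/3$ on every input with integer entries of magnitude at most $mn$. The algorithm need not be unbiased, bilinear, or based on sampling.

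Let $L=\log_2(mn)$. Our results assume
$$\epsilon\le2^{-12},\qquad S\ge L^6,\qquad\text{and either } R\le S,\ \text{ or } n\le m \text{ and } R\le m/L^2.\tag{3}$$

#### 1.2.2 Main Results

Define $n_\gamma=n\,2^{-\gamma(R+S)/c}$. Below, $\gamma_0$ and $\gamma_1$ are positive absolute constants. Our constants are far from optimized, and the results are asymptotic.

▶ **Theorem 1.** *Assume (3) and $c\le\ell$. Every $(R,S)$-algorithm with the block guarantee has cost*
$$\Omega\Big(nm+m^2+\frac{m^2}{\sqrt S}\big(cq/L+n_{\gamma_1}\big)\Big).$$
*Some $(R,S)$-algorithm achieves this guarantee at cost $O\big(nm+m^2+m^2\sqrt{L/S}\,(cq+n_{\gamma_0})\big)$.*

Under the same assumptions, the theorem has three consequences.

1. If $R+S\le c$, the cost is $\Omega(m^2n/\sqrt S)$. Approximation then saves at most a factor $O(\sqrt L)$ over exact tiled multiplication, however large $n$ is relative to $cq$.
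2. Every further $\Theta(c)$ bits halve the effective inner dimension, until it reaches $cq$. Our algorithm achieves this by sampling from coarser blocks. So block sampling attains the trade-off even for $q=1$, where the problem itself has no blocks.
3. For polylogarithmic $S$, the running time of our algorithm is within polylogarithmic factors of its cost. In that setting the running time of Hutch AMM is optimal up to such factors. If $\ell/c\ge(mn)^{\Omega(1)}$ and $n\le m$, matching it requires $R+S=\Omega(c\log n)$, the size of the list of samples.

The Frobenius guarantee has a threshold in the same place, but behaves differently below it.

▶ **Theorem 2.** *Assume (3) and $c\le n$, and let*
$$\Phi(\nu)=nm+m^2\Big(1+\sqrt{c\nu/S}+\nu/S\Big).$$
*Every $(R,S)$-algorithm with the Frobenius guarantee has cost $\Omega(\Phi(c+n_{\gamma_1})/L)$. Some $(R,S)$-algorithm achieves this guarantee at cost $O(L\cdot\Phi(c+n_{\gamma_0}))$.*

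For example, take $m=n$, $q=1$, $c=\sqrt n$ and $R=0$, and let $C$ be a large constant. Up to logarithmic factors, the optimal costs are as follows.

| Scratch memory | Block guarantee | Frobenius guarantee |
|---|---|---|
| $S=\sqrt n$ | $n^{2.75}$ | $n^{2.5}$ |
| $S=C\sqrt n\log n$ | $n^{2.25}$ | $n^{2.25}$ |

### 1.3 Lower Bounds via Hidden Columns

Our main hard input has only $\Theta(c)$ nonzero outer products, placed at random locations. In each of them one factor is dense and is surrounded by identical decoys. The other has density about $1/\sqrt S$, so testing a single location takes about $\sqrt S$ reads. Half of the sparse factors lie in $\mathbf A$ and half in $\mathbf B$, which prevents the algorithm from gaining by working along rows or along columns.

We show that a batch of roughly $S$ accurate outputs requires finding a constant fraction of the locations. An algorithm that cannot store them must search again for most batches.

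#### 1.3.1 Earlier Work

Abrahamson [1] proved that exact $n\times n$ multiplication over a fixed set of entries costs $\Omega(n^3/\sqrt S)$, using the method of Borodin and Cook [6]. Beame, Kornerup, and Whitmeyer [4] extended this to quantum algorithms. Hong and Kung [11] bound the data movement of the classical algorithm. These results concern exact products. For guarantee (1), Clarkson and Woodruff [8] prove space lower bounds for one-pass algorithms, which cannot revisit the input.

We use the Borodin–Cook framework and the usual division of outputs into light rows and light columns [1, 4]. The $cq$ term in Theorem 1 is a noise-tolerant form of Abrahamson's argument, included to complete the trade-off. Our contribution lies in the terms containing $n_\gamma$, the dependence on the plan, and the matching algorithms.

Several other ingredients are borrowed. Search problems were embedded in Boolean matrix products in [4, 13]. We handle the plan by a multi-instance argument, as in work on preprocessing attacks such as [7]. Our small-ball bounds use the characteristic function method of Esseen and Halász [10]. The exponential decay of $n_\gamma$ parallels the false positive rate of a Bloom filter [5].

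### 1.4 Paper Organization

Section 2 gives the algorithms. Section 3 constructs the hard inputs, and Section 4 proves the lower bounds. Section 5 discusses limitations and open questions.

## 2 Methodology

### 2.1 Notation

As in [16], $\mathbf A^{(i)}$ is a column and $\mathbf B_{(i)}$ is a row, and the same notation applies to index sets. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A *position* is a pair $(i,j)\in[m]^2$. For a set $P$ of positions, $\mathbf M_P$ is the vector of entries of $\mathbf M$ in $P$.

### 2.2 Coarsened Hutch AMM

Algorithm 1 merges adjacent blocks until the sample has a short description. It uses a two-sided form of Hutchinson's estimator [2, 12, 14], which avoids storing probe vectors.

---

**Algorithm 1** Planning phase of Coarsened Hutch AMM.

**Input:** $\mathbf A$, $\mathbf B$, and an integer $0\le\tau\le L$.
**Output:** A list of weighted intervals.

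1. Let $c'=\lceil240c\rceil$. Merge every $\lceil\ell/(c'2^\tau)\rceil$ consecutive blocks into an interval. Let $\mathbf M_j$ be the contribution of interval $j$ to $\mathbf{AB}$.
2. In one pass, compute estimates $w_j$ of $\|\mathbf M_j\|_F$. Store only $w=\sum_jw_j$ and the random seeds.
3. In a second pass, recompute each $w_j$. Round $\min\{1,\,2^{-\tau}+c'w_j/w\}$ up to a power of two $p_j$, with $0/0=0$. Independently keep interval $j$ with probability $p_j$ and weight $1/p_j$.
4. Record each kept interval by its distance from the previous one and by $\log_2(1/p_j)$. Abort if more than $80c'$ are kept.

---

Let $\omega_i$ be the weight of the interval containing index $i$, or $0$ if that interval is discarded. Put $\mathbf Z_0=\sum_i\omega_i\mathbf A^{(i)}\mathbf B_{(i)}$.

▷ **Claim 3.** Algorithm 1 uses $O(nm)$ reads, $O(nmL)$ operations and $O(L^2)$ bits of scratch memory. Its plan has $O(c(\tau+1))$ bits and keeps $n'=O(cq+n2^{-\tau})$ indices. With probability at least $0.89$, it does not abort and $\|\mathbf Z_0-\mathbf{AB}\|_F\le\epsilon W/2$.

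*Proof.* Let $\boldsymbol\xi,\boldsymbol\xi'$ be independent vectors of four-wise independent signs, each generated from $O(L)$ bits. The number $\zeta=\boldsymbol\xi^T\mathbf M_j\boldsymbol\xi'$ is a sum of terms $(\boldsymbol\xi^T\mathbf A^{(i)})(\mathbf B_{(i)}\boldsymbol\xi')$, so one scan computes it in $O(L)$ bits. We have
$$\mathbb E\zeta^2=\|\mathbf M_j\|_F^2,\qquad \mathbb E\zeta^4\le3\,\mathbb E\|\mathbf M_j\boldsymbol\xi'\|^4\le9\|\mathbf M_j\|_F^4.$$
A median of means over $O(L)$ copies, scaled and rounded, therefore gives integers with $\|\mathbf M_j\|_F\le w_j\le3\|\mathbf M_j\|_F$ for all $j$, with probability $0.99$.

The triangle inequality gives $\sum_j\|\mathbf M_j\|_F\le W$. Given such estimates,
$$\mathbb E\|\mathbf Z_0-\mathbf{AB}\|_F^2=\sum_j\Big(\frac1{p_j}-1\Big)\|\mathbf M_j\|_F^2\le\frac{wW}{c'}\le\frac{\epsilon^2W^2}{80}.$$
There are at most $c'2^\tau$ intervals, so $\sum_jp_j\le4c'$. By Markov's inequality, excessive error and aborting each have probability at most $0.05$.

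The recorded distances $x$ sum to at most $c'2^\tau$, and $\log_2x\le\tau+x2^{-\tau}$. Self-delimiting codes for the distances and exponents thus take $O(c(\tau+1))$ bits. Finally, $n'\le80c'q\lceil\ell/(c'2^\tau)\rceil$. ◁

We take the largest $\tau\le L$ for which the plan is guaranteed to fit in $\max\{R,S/2\}$ bits. If $S/2>R$, the multiplication phase runs Algorithm 1 itself. If no $\tau$ fits, then $R+S=O(c)$, and we keep every index with weight $1$. In all cases $n'=O(cq+n_{\gamma_0})$ for a small constant $\gamma_0$.

▷ **Claim 4.** The upper bounds in Theorems 1 and 2 hold.

*Proof.* The remaining memory holds $s=\Theta(S/L)$ accumulators.

For Theorem 1, compute $\mathbf Z_0$ in square tiles of side $b=\lfloor\sqrt s\rfloor$, decoding the plan once per tile. This takes $2n'm\lceil m/b\rceil$ reads, $m^2$ writes and $O(m^2(n'+1))$ arithmetic operations.

For Theorem 2, use $q=1$, let $\nu=c+n_{\gamma_0}$, and use $a\times b$ tiles with $a=\lceil\sqrt{sc/\nu}\rceil$ and $b=\lfloor s/a\rfloor$. Within a tile, write $\mathbf a_i,\mathbf b_i$ for the relevant parts of $\mathbf A^{(i)},\mathbf B_{(i)}$. We resample as follows, with $c''=2^{17}\lceil c\rceil$.

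First compute $U=\sum_i\omega_i\|\mathbf a_i\|^2$. Then scan the kept indices again, skipping those with $\mathbf a_i=0$. Round $\min\{1,c''\omega_i\|\mathbf a_i\|^2/U\}$ up to a power of two $\rho_i$. With probability $\rho_i$, read $\mathbf b_i$ and add $\omega_i\mathbf a_i\mathbf b_i/\rho_i$ to the tile.

The added variance in a tile is at most $U\sum_i\omega_i\|\mathbf b_i\|^2/c''$. Summed over tiles, it is at most
$$\frac1{c''}\Big(\sum_i\omega_i\|\mathbf A^{(i)}\|^2\Big)\Big(\sum_i\omega_i\|\mathbf B_{(i)}\|^2\Big).$$
With probability $0.95$, these two sums are at most $40\|\mathbf A\|_F^2$ and $40\|\mathbf B\|_F^2$. The added error is then at most $\epsilon\|\mathbf A\|_F\|\mathbf B\|_F/2$ with probability $0.95$. The expected number of reads is at most
$$2n'm\lceil m/b\rceil+2c''m\lceil m/a\rceil=O\big(nm+m^2(\nu/s+\sqrt{c\nu/s})\big).$$
We abort at twenty times this bound. The total failure probability is at most $0.26$. ◁

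## 3 Hard Instances

Every algorithm makes $m^2$ writes. Its cost $T$ also satisfies
$$T\ge nm/6.\tag{4}$$
To see this, take $\mathbf A=\pm\mathbf e_i\mathbf e_x^T$ and $\mathbf B=\mathbf e_x\mathbf e_j^T$ with uniform indices and sign. Both guarantees require the sign to be correct. A nonzero entry is seen with probability at most $T/(nm)$, so $2/3\le1/2+T/(nm)$.

From now on we assume (3). We also assume that $L$ is sufficiently large, since otherwise the lower bounds are trivial.

### 3.1 Input Distributions

Set
$$K=4\lfloor c/2^{23}\rfloor,\qquad t=\lceil2^{26}(R+S)/K\rceil,\qquad N=\lfloor n/(3K)\rfloor.$$
Then $2^{-22}c\le K\le2^{-21}c$ and $KN\ge n/4$. Let $r$ be the least multiple of $16t$ with $r^2\ge2^{26}tS$, and let $k=r^2$.

We need the upper half of the restricted isometry property for sign matrices.

▶ **Lemma 5** (See [3]). *There is an absolute constant $C_0\ge1$ such that, if $K\ge C_0rL$, some $\mathbf F\in\{\pm1\}^{m\times K}$ has the property that every submatrix with at most $r$ rows has spectral norm at most $2\sqrt K$.*

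The first three distributions below are used only when $t\le L$. In that case $r=O(\sqrt{tS})$ and $K\ge S/L$. Hence $K/r=\Omega(L^{3/2})$, and we can fix $\mathbf F$ as in Lemma 5.

A random $m\times K$ matrix has *density* $\alpha$ if its entries are independent, equal to each of $\pm1$ with probability $\alpha/2$, and zero otherwise. We call these entries *cells*. Let $z$ be uniform in $[N]^K$. From an $m\times K$ matrix $\mathbf X$ we form two matrices, each with $K$ groups of $N$ columns:

- In $H(\mathbf X)$, column $z_g$ of group $g$ equals $\mathbf X^{(g)}$, and the other columns are zero.
- In $\mathrm{Rep}(\mathbf X)$, every column of group $g$ equals $\mathbf X^{(g)}$.

The random matrices below are independent of each other and of $z$. Inputs are padded with zeros to inner dimension $n$. Each distribution comes with a read budget $h$. We write
$$d=4t/\alpha,\qquad h_0=e^{-t-1}KN/(4\alpha).$$

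**(a) Decoy.** Let $\mathbf X,\mathbf Y$ have density $\alpha=16t/r$. Set $h=h_0$ and
$$\mathbf A=[\,H(\mathbf X)\ \ \mathrm{Rep}(\mathbf F)\,],\qquad\mathbf B^T=[\,\mathrm{Rep}(\mathbf F)\ \ H(\mathbf Y)\,].$$

**(b) Hidden.** Let $\mathbf X,\mathbf Y$ have density $\alpha=1$. Set $h=h_0$ and
$$\mathbf A=[\,H(\mathbf X)\ \ H(\mathbf F)\,],\qquad\mathbf B^T=[\,H(\mathbf F)\ \ H(\mathbf Y)\,].$$

**(c) Mixed.** This is used only when $256t^2K\le n\le kK$. Let $\lambda=\lfloor(kK/n)^{1/4}\rfloor$. Let $\mathbf X',\mathbf Y'$ have density $\alpha=\lambda^{-2}$, and let $\mathbf X,\mathbf Y$ have density $1$. Set $h=\min\{h_0,\,kK/(32d)\}$ and
$$\mathbf A=[\,\lambda H(\mathbf X')\ \ \mathbf X\ \ \mathbf F\,],\qquad\mathbf B^T=[\,\lambda H(\mathbf Y')\ \ \mathbf F\ \ \mathbf Y\,].$$

**(d) Dense.** Here we reset $K=4q\lfloor c/2^{23}\rfloor$ and $t=1$, and redefine $r,k,\mathbf F$ accordingly. This is used only when $K\ge C_0rL$. Let $\mathbf X,\mathbf Y$ have density $1$. Set $h=rK/4$ and
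$$\mathbf A=[\,\mathbf X\ \ \mathbf F\,],\qquad\mathbf B^T=[\,\mathbf F\ \ \mathbf Y\,].$$

The product is $\mathbf X\mathbf F^T+\mathbf F\mathbf Y^T$, with an additional term $\lambda^2\mathbf X'\mathbf Y'^T$ in (c). In (a)–(c) we have $1/\alpha\le r/(16t)$, and therefore
$$d\le r/4,\qquad h\le nr/(16t).\tag{5}$$

We pair (a) with the block guarantee and (b), (c) with the Frobenius guarantee. We pair (d) with the block guarantee, and also with the Frobenius guarantee when $q=1$. Let $\Lambda$ be the permitted error, that is, the right side of (2) or (1). Let $\mu$ be the density of $\mathbf X$, and put $\sigma^2=2^{-11}\mu K$.

▷ **Claim 6.** In each case, $\mathbb E\Lambda^2\le\sigma^2m^2/80$.

*Proof.* In (a), $W\le\sqrt m\sum_g(\|\mathbf X^{(g)}\|+\|\mathbf Y^{(g)}\|)$, so $\mathbb EW^2\le4\mu K^2m^2$. In (b), (c), and (d) with $q=1$, we have $\mathbb E\|\mathbf A\|_F^2\|\mathbf B\|_F^2\le9K^2m^2$. In (d), there are $2K/q$ nonzero blocks, each with a product of expected squared norm $m^2q$, so $\mathbb EW^2\le4K^2m^2/q$. Dividing by $c$ gives at most $9\cdot2^{-21}\mu Km^2$ in every case. ◁

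### 3.2 The Cost of Finding the Columns

A *run* is a deterministic adaptive procedure that reads at most $h$ input entries. Given $z$, each input entry is either constant or a fixed nonzero multiple of one cell. In the latter case, reading the entry *touches* the cell.

In (a)–(c), *group $g$* refers to the $g$-th groups of all the parts $H(\cdot)$ together. A *hit* is a read of a nonzero entry in a group. A group is *quiet* if it receives no hit and at most $d$ of its cells are touched. A run is *blind* on an input if at least $K/2$ groups are quiet. In (d), every run counts as blind.

▶ **Lemma 7.** *In (a)–(c), a run is blind with probability at least $1-2e^{-tK/4}$.*

*Proof.* Let $f=K/4$ and fix a set $\mathcal T$ of $f$ read times. Consider a modified experiment in which all groups start closed. At times outside $\mathcal T$, reads of closed groups return zero. At a time in $\mathcal T$, a read of a closed group opens it and is answered truthfully. All other reads are also answered truthfully.

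The contents of a closed group are independent of the history. So the probability that every time in $\mathcal T$ opens a group with a hit is at most $(\alpha/N)^f$. If the first $f$ groups hit by the true run receive their first hits at the times $\mathcal T$, the two experiments agree through the last of these times. Hence at least $f$ groups are hit with probability at most
$$\binom{\lfloor h\rfloor}{f}\Big(\frac\alpha N\Big)^f\le\Big(\frac{eh_0\alpha}{fN}\Big)^f=e^{-tK/4}.$$

Next fix $z$ and a set of $f$ groups. Each newly touched cell in these groups is zero with probability $1-\alpha$, independently of the past. The probability that each group has more than $d$ touched cells and no hit is at most $(1-\alpha)^{df}\le e^{-tK}$. A union bound over the sets gives $2^Ke^{-tK}\le e^{-tK/4}$. ◀

## 4 Lower Bound Analysis

### 4.1 From Batches to Algorithms

Both lower bounds follow from one statement.

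▶ **Proposition 8.** *For each of (a)–(d), every $(R,S)$-algorithm with the associated guarantee has cost at least $hm^2/(8k)$.*

Say that a cell *serves* position $(i,j)$ if it lies in row $i$ of $\mathbf X$ or $\mathbf X'$, or in row $j$ of $\mathbf Y$ or $\mathbf Y'$. Each cell serves $m$ positions. Each position is served by at most $4K$ cells, which determine that entry of $\mathbf{AB}$. The *overlap* of a set $P$ of positions with a set $\Gamma$ of cells is the number of pairs in which a cell of $\Gamma$ serves a position of $P$.

The proof uses the following lemma, established in Section 4.2.

▶ **Lemma 9.** *Fix $z$, the set $\Gamma_1$ of cells touched by a blind run, another set $\Gamma_0$ of cells, and the values of the cells in $\Gamma_0\cup\Gamma_1$. Let $P$ be a set of $k$ positions whose overlap with $\Gamma_0$ is at most $kK/32$. Then for every $\mathbf y$, over the remaining cells,*
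$$\Pr\big[\|(\mathbf{AB})_P-\mathbf y\|^2\le\sigma^2k\big]\le2^{-5S}.$$

*Proof of Proposition 8.* In every case $h\le nr$. If $r>m$, the conclusion follows from (4). Assume then that $r\le m$, which also ensures that the input entries are in the allowed range. Suppose the cost is $T<hm^2/(8k)$.

Fix the algorithm's random choices so that it succeeds with probability at least $2/3$ over the input distribution. A *configuration* consists of a step number and a state of the scratch memory. Since $T<m^2n\le2^S$, there are at most $4^S$ configurations. Each plan and configuration define a run on any input: continue until $k$ entries have been written. The run is abandoned if it halts early, repeats a position, or would exceed $h$ reads.

By Claim 6 and Markov's inequality, $\Lambda^2\le\sigma^2m^2/8$ with probability at least $0.9$. By Lemma 7 and $tK\ge2^{26}(R+S)$, all $2^R4^S$ runs are blind with probability at least $0.99$. (In (d) this holds by convention.) So with probability greater than $1/2$, both events occur and the algorithm succeeds. Consider such an input.

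*Choosing batches.* Divide the writes into $M=\lfloor m^2/k\rfloor\ge m^2/(2k)$ consecutive batches of size $k$, ignoring the remainder. At most $M/4$ batches use more than $h$ reads, and at most $M/4$ have squared error above $\sigma^2k$. At least $m^2/(4k)$ batches have neither defect, and we call them *good*.

Let $J=\max\{1,\lceil R/S\rceil\}$. We choose $J$ good batches in turn. After choosing one, we *reveal* the cells it touches and all cells serving its positions. Before any choice, the number of revealed cells is at most
$$(J-1)(h+4kK)\le mK/128.\tag{6}$$
Indeed, the left side vanishes if $R\le S$. Otherwise $n\le m$ and $R\le m/L^2$, so $(R/S)kK=O(RtK)=O(mK/L)$. In (d), $h\le kK$. In (a)–(c), (5) and $R\le tK$ give $(R/S)h\le Knr/S=O(mK/L)$. This proves (6) for large $L$.

The overlaps of all batches with the revealed cells sum to at most $m^2K/128$. Some good batch therefore has overlap at most $kK/32$, and we choose it next.

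*Bounding the probability.* Now fix $z$, a plan, and a sequence of $J$ configurations. Execute the corresponding runs in order on a random input. After each run, also reveal the cells serving its positions. This is an adaptive inspection of independent cells, so unrevealed cells keep their original joint distribution.

Let $\mathcal E_j$ be the event that run $j$ is completed, is blind, has overlap at most $kK/32$ with the cells revealed before it, and has squared error at most $\sigma^2k$. When run $j$ ends, its outputs, the first three of these conditions, and $\mathcal E_1,\dots,\mathcal E_{j-1}$ are all determined. Lemma 9 thus gives $\Pr[\mathcal E_1\cap\dots\cap\mathcal E_J]\le2^{-5SJ}$.

A union bound shows that a suitable plan and sequence exist with probability at most $2^R4^{SJ}2^{-5SJ}\le1/4$. We constructed them with probability greater than $1/2$, a contradiction. ◀

### 4.2 Error Analysis of One Batch

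We start with a general small-ball bound.

▶ **Lemma 10.** *Let $\mathbf u$ and finitely many $\mathbf v_j$ be random vectors. Put $\psi(\boldsymbol\theta)=\sum_j\mathbb E\sin^2\langle\boldsymbol\theta,\mathbf v_j\rangle$ and $V=\sum_j\mathbb E\|\mathbf v_j\|^2>0$. Suppose that $|\mathbb Ee^{\mathrm i\langle\boldsymbol\theta,\mathbf u\rangle}|\le e^{-\psi(\boldsymbol\theta)/8}$ for all $\boldsymbol\theta$, and that for some $\kappa>0$,*
$$\Big\|\sum_j\mathbb E\mathbf v_j\mathbf v_j^T\Big\|\le\frac V\kappa,\qquad\sum_j\mathbb E\|\mathbf v_j\|^4\le\frac{V^2}\kappa.$$
*Then $\Pr[\|\mathbf u-\mathbf y\|^2\le V/128]\le2e^{-\kappa/512}$ for every $\mathbf y$.*

*Proof.* We may assume $\kappa\ge4$. Draw $\boldsymbol\theta\sim\mathcal N(0,\eta\mathbf I)$ with $\eta=\kappa/(2V)$. From $\sin^2x\ge x^2-x^4/3$ we get
$$\mathbb E\psi\ge\eta V-\eta^2V^2/\kappa=\kappa/4.$$
By Minkowski's inequality, $\sqrt\psi$ is $\sqrt{V/\kappa}$-Lipschitz. It is therefore a $2^{-1/2}$-Lipschitz function of the standard Gaussian vector $\boldsymbol\theta/\sqrt\eta$. The Gaussian Poincaré inequality gives $(\mathbb E\sqrt\psi)^2\ge\kappa/4-1/2\ge\kappa/8$. Gaussian concentration then gives $\Pr[\psi\le\kappa/32]\le e^{-\kappa/32}$. Consequently,
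$$\mathbb Ee^{-\eta\|\mathbf u-\mathbf y\|^2/2}=\mathbb E_{\boldsymbol\theta}\mathbb E_{\mathbf u}e^{\mathrm i\langle\boldsymbol\theta,\mathbf u-\mathbf y\rangle}\le\mathbb Ee^{-\psi/8}\le2e^{-\kappa/256}.$$
Markov's inequality completes the proof. ◀

In the next two lemmas, some cells have fixed values and the others are random. The set $P'$ contains at most $k$ positions, and $\mathbf y$ is arbitrary.

▶ **Lemma 11.** *Suppose $P'$ has at most $r$ positions in each row. Call $((i,j),g)\in P'\times[K]$ free if $\mathbf X_{ig}$ is not fixed. If at least $kK/16$ pairs are free, then*
$$\Pr\big[\|(\mathbf X\mathbf F^T)_{P'}-\mathbf y\|^2\le\sigma^2k\big]\le2e^{-8S}.$$

*Proof.* For each unfixed cell $(i,g)$, let $\mathbf v_{ig}$ have entries $\mathbf X_{ig}\mathbf F_{jg}$ at the positions $(i,j)\in P'$ and zeros elsewhere. Up to a constant, $(\mathbf X\mathbf F^T)_{P'}$ is the sum of these independent symmetric vectors. The characteristic function condition of Lemma 10 follows from $|\cos x|\le1-\frac12\sin^2x$.

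We have $V\ge\mu kK/16$, so $V/128\ge\sigma^2k$. The covariance has one diagonal block for each row $i$, and each block has norm at most $4\mu K$ by Lemma 5. The fourth moments sum to at most $rV$. We may therefore take $\kappa=\min\{k/64,\ \mu rK/16\}$.

In (a), $\mu rK/16=tK$. In the other cases $\mu=1$ and $K\ge r$. Either way, $\kappa\ge2^{12}S$. ◀

▶ **Lemma 12.** *In case (c), suppose $P'$ has at most $k\alpha/t$ positions in each row and each column. Call $((i,j),g)\in P'\times[K]$ free if neither $\mathbf X'_{ig}$ nor $\mathbf Y'_{jg}$ is fixed. If at least $kK/16$ pairs are free, then*
$$\Pr\big[\|(\mathbf X'\mathbf Y'^T)_{P'}-\mathbf y\|^2\le2^{-11}\alpha^2kK\big]\le8e^{-8S}.$$

*Proof.* The product has only $K$ independent rank-one summands, and $K$ may be smaller than $S$. We obtain $tK$ summands by coloring.

Give each row and each column an independent uniform color from $[t]$. For a coloring $\chi$, let $P_\chi$ contain the positions of $P'$ whose row and column have the same color. Then $(\mathbf X'\mathbf Y'^T)_{P_\chi}$ is a sum of independent vectors, one for each $g\in[K]$ and each color $b$. Let $\mathbf v_{gb}$ have entries $2\mathbf X'_{ig}\mathbf Y'_{jg}$ at the positions of color $b$ that form a free pair with $g$, and zeros elsewhere.

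*Characteristic function.* In summand $(g,b)$, multiply the unfixed cells of $\mathbf X'$ by a uniform sign $\xi$, and those of $\mathbf Y'$ by an independent uniform sign $\xi'$. This preserves the distribution. The summand becomes $\frac12\xi\xi'\mathbf v_{gb}+\xi\mathbf w+\xi'\mathbf w'+\mathbf w''$, where none of the vectors depends on the signs. For real $x,x_1,x_2$,
$$\big|\mathbb Ee^{\mathrm i(\xi\xi'x/2+\xi x_1+\xi'x_2)}\big|\le\mathbb E|\cos(x_1+\xi'x/2)|\le\sqrt{\tfrac12(1+|\cos x|)}\le1-\tfrac18\sin^2x.$$
So the characteristic function condition of Lemma 10 holds for each $\chi$.

*Moments.* Let $V_\chi=\sum_{g,b}\mathbb E\|\mathbf v_{gb}\|^2$ and $Q_\chi=\sum_{g,b}\mathbb E\|\mathbf v_{gb}\|^4$. The matrix $\sum_{g,b}\mathbb E\mathbf v_{gb}\mathbf v_{gb}^T$ is diagonal, with entries at most $4\alpha^2K$. Averaging over colorings gives
$$\bar V:=\mathbb E_\chi V_\chi\ge\alpha^2kK/(4t).$$
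Put $\beta=\alpha/t$, so that $k\beta^2\ge1$. For given $g$ and $b$, each row or column independently has color $b$ and a nonzero unfixed cell with probability at most $\beta$. Two positions may coincide, share one line, or share none. Counting these cases yields
$$\mathbb E_\chi Q_\chi\le16tK\big(k\beta^2+2k(k\beta)\beta^3+k^2\beta^4\big)\le64tKk^2\beta^4\le\bar Q:=\frac{2^{10}\bar V^2}{tK}.$$

Call $\chi$ *balanced* if $V_\chi\ge\bar V/4$ and $V_\chi\ge\bar VQ_\chi/(4\bar Q)$. Unbalanced colorings contribute at most $\bar V/2$ to $\mathbb E_\chi V_\chi$. For a balanced coloring, Lemma 10 applies with
$$\kappa=\min\{k/(64t),\ 2^{-14}tK\}\ge2^{12}S.$$

*Averaging.* Let $D$ and $D_\chi$ be the squared errors on $P'$ and $P_\chi$. For every outcome of the cells, $\mathbb E_\chi D_\chi=D/t$. If $D\le t\bar V/512$, the colorings with $D_\chi>V_\chi/128$ contribute at most $\bar V/4$ to $\mathbb E_\chi V_\chi$. Hence, for such an outcome,
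$$\mathbb E_\chi\big[V_\chi\cdot\mathbf 1\{\chi\text{ is balanced and }D_\chi\le V_\chi/128\}\big]\ge\bar V/4.$$
By Lemma 10, the expectation of the left side over the cells is at most $2e^{-8S}\bar V$. Thus $\Pr[D\le t\bar V/512]\le8e^{-8S}$. Finally, $t\bar V/512\ge2^{-11}\alpha^2kK$. ◀

*Proof of Lemma 9.* We find a subset $P'\subseteq P$ to which Lemma 11 or Lemma 12 applies. We condition on the other random matrices and absorb their contribution into $\mathbf y$. This suffices because $8e^{-8S}\le2^{-5S}$. By the overlap assumption, $\Gamma_0$ removes at most $kK/32$ free pairs. The roles of rows and columns are symmetric in all four distributions.

*Cases (a), (b), (d).* Fewer than $r$ rows contain more than $r$ positions of $P$. The positions in these rows number at most $r$ per column, and the remaining positions number at most $r$ per row. By symmetry, we may assume that some $P'$ of size at least $k/2$ has at most $r$ positions per row.

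In (a) and (b), the quiet groups and (5) leave at least
$$\frac K2\Big(\frac k2-dr\Big)-\frac{kK}{32}\ge\frac{kK}{16}$$
free pairs. In (d), at least $kK/2-hr-kK/32\ge kK/16$ pairs are free. Lemma 11 applies.

*Case (c).* Call a row or column *heavy* if it contains more than $k/(4d)$ positions of $P$. There are fewer than $4d\le r$ heavy columns. If they contain at least $k/4$ positions, let $P'$ consist of these positions. It has at most $4d$ positions per row, so at least
$$kK/4-4dh-kK/32\ge kK/16$$
pairs are free in the sense of Lemma 11. Heavy rows are handled symmetrically.

Otherwise, deleting all heavy rows and columns leaves a set $P'$ of at least $k/2$ positions, with at most $k/(4d)\le k\alpha/t$ in any line. The quiet groups leave at least
$$\frac K2\Big(\frac k2-d\cdot\frac k{4d}\Big)-\frac{kK}{32}\ge\frac{kK}{16}$$
free pairs in the sense of Lemma 12. Scaling the product by $\lambda^2=1/\alpha$ turns the threshold in that lemma into $\sigma^2k$. ◀

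### 4.3 Results

*Proof of the lower bounds in Theorems 1 and 2.* The terms $nm$ and $m^2$ were established at the start of Section 3.

If distribution (d) is available, Proposition 8 gives $T=\Omega(m^2cq/\sqrt S)$. If it is not, then $cq=O(L\sqrt S)$ and we use $T\ge m^2$. In both cases
$$T=\Omega\big(m^2cq/(L\sqrt S)\big),\tag{7}$$
with $q=1$ for the Frobenius guarantee.

Since $t\le1+2^{48}(R+S)/c$, we can choose $\gamma_1$ so that $n_{\gamma_1}=O(ne^{-4t})$. If $t>L$, then $n_{\gamma_1}=O(1)$ and both theorems follow from (7). Assume $t\le L$, and recall that $k=\Theta(tS)$.

For the block guarantee, distribution (a) has $h=\Omega(e^{-t}nr/t)$. Proposition 8 gives
$$T=\Omega\Big(\frac{e^{-t}m^2n}{tr}\Big)=\Omega\Big(\frac{e^{-2t}m^2n}{\sqrt S}\Big),$$
which proves Theorem 1.

For the Frobenius guarantee, distribution (b) gives
$$T=\Omega(e^{-t}m^2n/k)=\Omega(m^2n_{\gamma_1}/S).\tag{8}$$
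If $256t^2K\le n\le kK$, distribution (c) has $1/\alpha=\Theta(\sqrt{kK/n})$ and $h=\Omega(e^{-t}\sqrt{nkK})$. Therefore
$$T=\Omega\big(e^{-t}m^2\sqrt{nK/k}\big)=\Omega\big(m^2\sqrt{c\,n_{\gamma_1}/S}\big).\tag{9}$$
If $n>kK$, then $\sqrt{nK/k}\le n/k$, so (8) implies (9). If $n<256t^2K$, then $n_{\gamma_1}=O(c)$, so (7) implies the last bound in (9) up to a factor $L$. Finally,
$$\sqrt{\frac{c(c+n_{\gamma_1})}S}+\frac{c+n_{\gamma_1}}S=O\Big(\frac c{\sqrt S}+\sqrt{\frac{c\,n_{\gamma_1}}S}+\frac{n_{\gamma_1}}S\Big),$$
which proves Theorem 2. ◀

## 5 Summary and Conclusion

For read-only input and write-once output, and under the assumptions of Theorems 1 and 2, we have determined how the cost of approximate multiplication depends on the information kept from preprocessing. The bounds match up to logarithmic factors and the constant in the exponent. For the block guarantee, $1/\epsilon^2$ bits give essentially no advantage over exact tiled multiplication, while $O(\epsilon^{-2}\log n)$ bits give the full advantage of Hutch AMM. Adjusting the block size attains the trade-off between these points.

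The restriction on the output matters. An algorithm that may accumulate into $\mathbf Z$ can add each sampled block as soon as it is drawn, and never needs the list. Our bounds also do not exclude arithmetic savings from fast matrix multiplication when scratch memory is plentiful. It remains open to find the sharp constant in the exponent, and to treat plans larger than the scratch memory when $n$ is much larger than $m$.
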